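\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\CS}{\mathsf{CS}}
\DeclareMathOperator{\supp}{supp}

\title{A short proof that public signals\\ identify the prior in routing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A traffic information system sends public signals about the state of a
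network and observes the resulting Wardrop equilibria. Verbree and
Cherukuri proved that, unless all states have the same equilibria, some
scheme with as many signals as states reveals the prior of the users
exactly. We give a short, elementary proof of this theorem. An equilibrium
can fail to reveal a two-state posterior only if its used paths cost the
same in each of the two states. Such a flow is determined, on the edges, by
its support, and there are finitely many supports. This count replaces the
sensitivity analysis and the flow decomposition in the original proof. It
also shows that bisection finds an identifying scheme in finitely many
steps, and that the scheme constructed in the proof tolerates small changes
of the prior.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{rivers} interpret a traffic report in the light of what
they already believe. A \emph{traffic information system} (TIS) that wants
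to steer them by \emph{Bayesian persuasion}~\cite{KG} therefore needs to
know their prior over the states of the network. Verbree and
Cherukuri~\cite{VC} showed that the prior can be read from the traffic
itself. Their main result~\cite[Proposition~III.12]{VC} says that if there
are $m$ states, two of which have different Wardrop equilibria, then the
equilibria induced by a suitable scheme with $m$ public signals determine
the prior.

The difficulty is that the equilibrium can stay constant on a whole
interval of beliefs, even when several paths are in use. One has to find
beliefs outside all such intervals, knowing only that the edge-costs are
continuous and strictly increasing. We do this by a counting argument, and
obtain a short proof of the theorem under its original hypotheses.

\subsubsection*{Literature review}
The only earlier proof known to us is the one in~\cite{VC}. It first
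derives continuity of the equilibrium edge-flows in the belief from a
perturbation theorem (Lemma~III.2 there). It then uses flow decomposition
to characterize the paths that carry flow in some equilibrium
(Lemma~III.3). These two results produce equilibria that differ from those
of a given state while using all of their paths (Lemma~III.10). Finally, it
shows that such an equilibrium determines the belief, by passing to an
equilibrium of maximal support and then to a subnetwork (Lemma~III.11).

We take three ideas from~\cite{VC}: signals that are sent in only two
states, bisection on such signals, and the use of uniqueness of equilibrium
in a restricted game. The last of these is applied there to one specially
prepared subnetwork. Our contribution is to apply it to all supports at
once, which makes the preparation unnecessary.

Sorting equilibria by their supports is a familiar device. Griesbach,
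Hoefer, Klimm, and Koglin~\cite[Lemma~1]{GHKK} use it to show that the
equilibrium is piecewise affine in the belief when costs are affine with
state-independent slopes. That description is not available for the costs
considered here. Li and Lin~\cite{LL1,LL2} estimate the belief of a single
receiver with finitely many actions to a prescribed accuracy, also by
binary search on pairs of states. The basic facts on Wardrop equilibria
that we need go back to Beckmann, McGuire, and Winsten~\cite{BMW}. We
include their proofs, so no argument below depends on a cited result.

\subsubsection*{Setup and contributions}
We work in the non-atomic model of~\cite{VC}, except that paths may be
arbitrary sets of edges. The paper contains the following:
\begin{enumerate}
\item[(i)] A proof of the existence theorem (Theorem~\ref{th:main}) from
the classical facts and one short lemma (Lemma~\ref{le:key}). It needs no
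continuity of equilibria, no flow decomposition, and no specially chosen
equilibrium.
\item[(ii)] Proofs, from the same lemma, that a version of the search
procedure of~\cite{VC} terminates and that the scheme in~(i) is robust.
\item[(iii)] An example showing that $m$ signals can be necessary.
\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:model} gives the model and illustrates the idea. The whole
proof of the theorem is in Sections~\ref{ssec:eq} and~\ref{ssec:exist}.
Section~\ref{ssec:design} treats the search, Section~\ref{sec:robust}
treats robustness and sharpness, and Section~\ref{sec:concl} concludes.

\smallskip\noindent
\textbf{Notation:} We write $[m]:=\{1,\dots,m\}$, and $\Delta^m$ for the
set of probability vectors in $\real^m$. The set $\CS(z,m)$ consists of the
$z\times m$ matrices whose columns lie in $\Delta^z$. The support of a
nonnegative vector $f$ is $\supp f:=\{p \mid f_p>0\}$.

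\section{Model and problem statement}\label{sec:model}

Let $\EE$ be a finite set of edges and $\PP$ a nonempty family of subsets
of $\EE$, called paths. In~\cite{VC} these are the acyclic paths from the
origin to the destination of a directed graph. A \emph{flow} is an element
of
\[
\HH:=\Bigl\{f\in\real_{\ge0}^{\PP} \Bigm| \sum_{p\in\PP}f_p=1\Bigr\}.
\]
It \emph{uses} the paths in $\supp f$, and its \emph{edge-flow} is the
vector with entries $f_e:=\sum_{p\ni e}f_p$, $e\in\EE$.

The network has states $\theta_1,\dots,\theta_m$, with $m\ge2$. In state
$\theta_s$, edge $e$ has a known cost function
$C_e^{\theta_s}:\real_{\ge0}\to\real_{\ge0}$, which is continuous and
strictly increasing. For a belief $\varphi\in\Delta^m$, the expected costs
of edges and paths are
\[
C_e^\varphi:=\sum_{s\in[m]}\varphi_sC_e^{\theta_s},\qquad
C_p^\varphi(f):=\sum_{e\in p}C_e^\varphi(f_e).
\]
Each $C_e^\varphi$ is again continuous and strictly increasing. We identify
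$\theta_s$ with the belief that gives it probability one.

\begin{definition}[$\varphi$-WE]
Let $\varphi\in\Delta^m$ and $\RR\subseteq\PP$. A flow $f$ is a
\emph{$\varphi$-based Wardrop equilibrium ($\varphi$-WE) on $\RR$} if
$\supp f\subseteq\RR$ and
\begin{equation}\label{eq:WE}
C_p^\varphi(f)\le C_r^\varphi(f)\quad
\text{for all }p\in\supp f,\ r\in\RR.
\end{equation}
When $\RR=\PP$ we simply say $\varphi$-WE, and we write $\WW^\varphi$ for
the set of these flows.
\end{definition}

The users share a prior $q\in\Delta^m$, all of whose entries are positive,
as in~\cite{VC}. A \emph{signalling scheme} with signals
$\zeta^1,\dots,\zeta^z$ is a matrix $\Phi=(\phi^u_s)\in\CS(z,m)$, where
$\phi^u_s$ is the probability that $\zeta^u$ is announced in state
$\theta_s$. Signals with a zero row are never sent and are disregarded.
On hearing $\zeta^u$, the users adopt the posterior $\widetilde q^{\,u}$
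given by
\begin{equation}\label{eq:Bayes}
\widetilde q^{\,u}_s=\frac{\phi^u_sq_s}{\sum_{k\in[m]}\phi^u_kq_k},
\end{equation}
and the TIS observes some $\widetilde q^{\,u}$-WE $f^u$.
Inserting~\eqref{eq:Bayes} in~\eqref{eq:WE} and clearing the denominator
shows that $x=q$ satisfies
\begin{equation}\label{eq:constraint}
\sum_{s\in[m]}\phi^u_s
\bigl(C_p^{\theta_s}(f^u)-C_r^{\theta_s}(f^u)\bigr)x_s\le0
\end{equation}
for all $u$, all $p\in\supp f^u$, and all $r\in\PP$. Let $\QQ_\Phi$ be the
set of $x\in\Delta^m$ that satisfy all these constraints. If $f^u$ uses
both $p$ and $r$, their roles can be exchanged, so~\eqref{eq:constraint}
holds with equality on $\QQ_\Phi$.

\begin{definition}[$q$-identifying scheme]
The scheme $\Phi$ is \emph{$q$-identifying} if $\QQ_\Phi=\{q\}$, whichever
equilibria $f^u$ are observed.
\end{definition}

This is the notion of~\cite[Definition~III.1]{VC}. The problem is to show
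that such a scheme exists with $z=m$.

\subsection{Main idea and motivating example}

Two used paths give an equation in which $x_s$ actually appears, provided
that $\phi^u_s>0$ and their costs differ in state $\theta_s$. The flows to
be avoided are therefore the following.

\begin{definition}[Balanced flow]
A flow $f$ is \emph{$\theta_s$-balanced} if
$C_p^{\theta_s}(f)=C_r^{\theta_s}(f)$ for all $p,r\in\supp f$.
Equivalently, $f$ is a $\theta_s$-WE on its own support.
\end{definition}

This property does not involve the belief of the users. We can therefore
list the balanced flows first, and afterwards ask which beliefs induce
them.

\begin{example}[Listing the balanced flows]
We take the network with four parallel paths
from~\cite[Example~III.5]{VC}. Its costs are
\[
\begin{array}{c|cc}
p & C_p^{\theta_1}(f) & C_p^{\theta_2}(f)\\ \hline
1 & f_1+1 & 0.4f_1+4\\
2 & 0.5f_2+1.7 & 0.5f_2+1.7\\
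3 & 0.4f_3+1.8 & 0.4f_3+1.8\\
4 & 0.4f_4+3.5 & 0.6f_4+1
\end{array}
\]
In state $\theta_2$, only paths $2$ and $3$ can have equal costs. So the
$\theta_2$-balanced flows are the four single-path flows and
$(0,\frac59,\frac49,0)$. Let $t$ be the probability of $\theta_1$. Then
$(0,0,0,1)$ is an equilibrium for $t\in[0,\frac1{23}]$, and
$(0,\frac59,\frac49,0)$ is one for $t\in[\frac{88}{225},\frac{91}{135}]$.
The other three are never equilibria. At every $t$ outside these two
intervals, the equilibrium is not $\theta_2$-balanced and reveals~$t$.
\hfill$\bullet$
\end{example}

The general case has the same form: balanced flows account for finitely
many disjoint closed intervals, and these leave a gap.

\section{Inferring the prior}\label{sec:main}

\subsection{Beliefs and balanced equilibria}\label{ssec:eq}

The first lemma is classical~\cite{BMW}. It says in particular that
$\WW^\varphi$ consists of all flows with one specific edge-flow.

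\begin{lemma}[Existence and uniqueness]\label{le:classical}
Let $\varphi\in\Delta^m$.
\begin{enumerate}
\item[(a)] There exists a $\varphi$-WE.
\item[(b)] Any two $\varphi$-WE on the same set $\RR$ have the same
edge-flow.
\item[(c)] Whether a flow is a $\varphi$-WE depends only on its edge-flow.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $f\mapsto\sum_e\int_0^{f_e}C_e^\varphi(y)\,dy$ attains a
minimum on the compact set $\HH$, and its partial derivatives are
$C_p^\varphi(f)$. A minimizer satisfies~\eqref{eq:WE}, since otherwise
moving a little flow from $p$ to $r$ would lower the value.

(b) Let $f$ and $g$ be $\varphi$-WE on $\RR$. By~\eqref{eq:WE},
$\sum_p(f_p-g_p)C_p^\varphi(f)\le0$, and likewise with $f$ and $g$
exchanged. Adding the two inequalities and collecting terms by edge gives
\[
\sum_{e\in\EE}(f_e-g_e)\bigl(C_e^\varphi(f_e)-C_e^\varphi(g_e)\bigr)\le0.
\]
A term with $f_e\ne g_e$ is positive and all others vanish, so $f_e=g_e$
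for every $e$.

(c) A flow $f$ is a $\varphi$-WE exactly when its average cost
$\sum_pf_pC_p^\varphi(f)=\sum_ef_eC_e^\varphi(f_e)$ equals
$\min_{r\in\PP}C_r^\varphi(f)$. Both quantities depend only on the
edge-flow.
\end{proof}

The second lemma is the counting argument. The existence theorem needs
only its part~(b).

\begin{lemma}[An interval without balanced equilibria]\label{le:key}
Suppose that $\WW^{\theta_s}\ne\WW^{\theta_\ell}$. For $t\in[0,1]$, let
$\WW_t$ be the set of equilibria for the belief
$(1-t)\theta_s+t\theta_\ell$. There exist $0\le c<d\le1$ such that:
\begin{enumerate}
\item[(a)] a flow in $\WW_t$ lies in $\WW^{\theta_s}$ if and only if
$t\le c$;
\item[(b)] for $c<t<d$, no flow in $\WW_t$ is $\theta_s$-balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
For a flow $f$, put $T(f):=\{t\in[0,1]\mid f\in\WW_t\}$. With $f$ fixed,
the inequalities~\eqref{eq:WE} are affine in $t$, so $T(f)$ is a closed
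interval, possibly empty or a single point. By
Lemma~\ref{le:classical}(b),(c), flows with equal edge-flows have equal
intervals, and flows with different edge-flows have disjoint intervals.

Fix $g\in\WW^{\theta_s}=\WW_0$. Then $T(g)=[0,c]$ for some $c$. A flow in
$\WW_t$ has the edge-flow of $g$ exactly when $t\in T(g)$, which
gives~(a). Also $c<1$, since otherwise $\WW_0$ and $\WW_1$ would both
consist of all flows with the edge-flow of $g$.

A $\theta_s$-balanced flow is a $\theta_s$-WE on its support, so by
Lemma~\ref{le:classical}(b) its support determines its edge-flow. Hence the
$\theta_s$-balanced flows $f$ give only finitely many intervals $T(f)$.
Those different from $[0,c]$ do not contain $c$. Their union is closed, so
it misses $(c,d)$ for some $d\in(c,1]$. Since $[0,c]$ misses $(c,d)$ too,
(b) follows.
\end{proof}

\subsection{Existence of an identifying scheme}\label{ssec:exist}

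\begin{theorem}[Verbree and Cherukuri]\label{th:main}
Assume that $\WW^{\theta_1}\ne\WW^{\theta_2}$. For every prior $q$ with
positive entries there is a $q$-identifying scheme $\Phi\in\CS(m,m)$.
\end{theorem}

\begin{proof}
\emph{Step 1: The scheme.} For $s=2,\dots,m$, put $\ell(s):=1$ if
$\WW^{\theta_s}\ne\WW^{\theta_1}$, and $\ell(s):=2$ otherwise. By the
hypothesis, $\ell(s)<s$ and $\WW^{\theta_s}\ne\WW^{\theta_{\ell(s)}}$. Let
$c_s<d_s$ be the numbers given by Lemma~\ref{le:key} for this pair of
states.

Given $\lambda_2,\dots,\lambda_m\in(0,1)$, let the only nonzero entries in
row $s\ge2$ of $\Phi$ be
\begin{equation}\label{eq:scheme}
\phi^s_s=\frac{1-\lambda_s}{m},\qquad
\phi^s_{\ell(s)}=\frac{\lambda_s}{m}.
\end{equation}
These $m-1$ rows contribute less than one to each column sum, and we put
the remainders in the first row. By~\eqref{eq:Bayes}, signal $\zeta^s$
induces the posterior $(1-t_s)\theta_s+t_s\theta_{\ell(s)}$, where
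\begin{equation}\label{eq:ts}
t_s=\frac{\lambda_sq_{\ell(s)}}{(1-\lambda_s)q_s+\lambda_sq_{\ell(s)}}.
\end{equation}
The map $\lambda_s\mapsto t_s$ is an increasing bijection of $(0,1)$ onto
itself. Choose $\lambda_s$ so that $c_s<t_s<d_s$. Then, whichever
equilibrium $f^s$ is observed, it is not $\theta_s$-balanced.

\emph{Step 2: Identification.} As $f^s$ is not $\theta_s$-balanced, it uses
two paths $p,r$ with
$\alpha_s:=C_p^{\theta_s}(f^s)-C_r^{\theta_s}(f^s)\ne0$. Let $\beta_s$ be
the same difference in state $\theta_{\ell(s)}$. For this pair,
\eqref{eq:constraint} is an equality, so every $x\in\QQ_\Phi$ satisfies
\begin{equation}\label{eq:triangular}
x_s=-\frac{\lambda_s\beta_s}{(1-\lambda_s)\alpha_s}\,x_{\ell(s)},
\qquad s=2,\dots,m.
\end{equation}
Since $\ell(s)<s$, these equations express $x_2,\dots,x_m$ in turn as fixed
multiples of $x_1$. Thus $\QQ_\Phi$ lies on a line through the origin. Such
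a line meets $\Delta^m$ at most once, and $q\in\QQ_\Phi$. Hence
$\QQ_\Phi=\{q\}$.
\end{proof}

This completes the proof of the main result. The rest of the paper draws
consequences from it.

\subsection{Finding the scheme}\label{ssec:design}

The choice of $\lambda_s$ above depends on $q$. The TIS can find a suitable
value from observations alone, by the following version
of~\cite[Algorithm~1]{VC}. It uses schemes of the form~\eqref{eq:scheme}.
Since $t_s$ depends on no parameter other than $\lambda_s$, the rows can be
treated independently.

\begin{quote}
\emph{Bisection for row $s\ge2$:} Start with $L=0$ and $U=1$. In each
trial, set $\lambda_s=(L+U)/2$ and observe the flow $f^s$ that follows
$\zeta^s$. If $f^s$ is not $\theta_s$-balanced, keep $\lambda_s$ and stop.
Otherwise, set $L=\lambda_s$ if $f^s\in\WW^{\theta_s}$, set $U=\lambda_s$
if $f^s\notin\WW^{\theta_s}$, and repeat.
\end{quote}

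Both tests only compare the known numbers $C_p^{\theta_s}(f^s)$.

\begin{proposition}[Finite termination]
Under the hypotheses of Theorem~\ref{th:main}, the bisection stops after
finitely many trials in each row, and the resulting scheme is
$q$-identifying.
\end{proposition}

\begin{proof}
Let $(a,b)$ be the interval of values $\lambda_s$ for which
$c_s<t_s<d_s$. If a trial does not stop, then $\lambda_s\le a$ or
$\lambda_s\ge b$ by Lemma~\ref{le:key}(b). By Lemma~\ref{le:key}(a), the
procedure updates $L$ in the first case and $U$ in the second. So
$L\le a<b\le U$ throughout. After $k$ such trials we have
$2^{-k}=U-L\ge b-a$, which bounds $k$.

The last flow $f^s$ observed for row $s$ is not $\theta_s$-balanced. For
these flows, Step~2 above gives $\QQ_\Phi=\{q\}$. Any other equilibria give
the same set. Indeed, $x\in\Delta^m$ satisfies the constraints of signal
$\zeta^u$ exactly when the vector $(\phi^u_kx_k)_{k\in[m]}$ is zero or
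$f^u$ is an equilibrium for its normalization. By
Lemma~\ref{le:classical}, this depends only on the edge-flow of $f^u$,
which is the same for all $\widetilde q^{\,u}$-WE.
\end{proof}

\section{Robust identification and sharpness}\label{sec:robust}

\subsection{Perturbations of the prior}

For the scheme constructed above, the robustness established
in~\cite[Section~IV]{VC} is immediate.

\begin{corollary}[Robustness]
The scheme in the proof of Theorem~\ref{th:main} is
$\widehat q$-identifying for all $\widehat q\in\Delta^m$ close enough
to~$q$.
\end{corollary}

\begin{proof}
The numbers $c_s,d_s$ do not depend on the prior, and~\eqref{eq:ts} is
continuous in it. So the inequalities $c_s<t_s<d_s$, and the positivity of
the prior, persist near $q$. The proof of the theorem uses nothing else
about the prior.
\end{proof}

\subsection{The hypothesis and the number of signals}

The hypothesis of Theorem~\ref{th:main} is necessary, up to relabelling the
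states. Suppose that all sets $\WW^{\theta_s}$ coincide. By linearity
of~\eqref{eq:WE} in $\varphi$ and Lemma~\ref{le:classical}, every
$\WW^\varphi$ equals this common set. Then $\QQ_\Phi=\Delta^m$ for every
scheme. The number of signals cannot be reduced in general either.

\begin{example}[$m$ signals can be necessary]
Take two parallel paths. Path $1$ costs $f_1+2$ in state $\theta_2$ and
$f_1$ in all other states. Path $2$ costs $f_2+2$ in every state. Then
$\WW^{\theta_1}=\{(1,0)\}$ and $\WW^{\theta_2}=\{(\frac12,\frac12)\}$. Let
$q_2<\frac12$, and let $\Phi$ have at most $m-1$ signals.

The posteriors average to $q$, so some signal has
$\widetilde q^{\,u}_2<\frac12$. Its equilibrium is $(1,0)$, at which path
$1$ is strictly cheaper than path $2$. The constraints of this signal
therefore hold for all $x$ near $q$. For each of the other signals, of
which there are at most $m-2$, the constraints involve a single linear form
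in $x$. Choose $h\in\real^m\setminus\{0\}$ in the kernel of all these
forms, with $\sum_sh_s=0$. Then $q+\varepsilon h\in\QQ_\Phi$ for all small
$\varepsilon$, so $\Phi$ is not $q$-identifying.
\hfill$\bullet$
\end{example}

\section{Conclusions}\label{sec:concl}

The identification theorem of Verbree and Cherukuri follows from existence
and uniqueness of equilibrium edge-flows, together with the fact that a
flow has finitely many possible supports. The same count accounts for
finite termination of the search and for robustness of the constructed
scheme. It does not use the graph, and so applies to congestion games with
an arbitrary finite family of strategies.

The count gives no lower bound on the width of the interval in
Lemma~\ref{le:key}. Such a bound, in terms of the cost functions, would
control the length of the search and would be a first step towards
identification from noisy flows.

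\end{document}
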